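# PHASELESS STFT SAMPLING OF COMPACTLY SUPPORTED FUNCTIONS BY A CHANGE OF WINDOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs, Liehr and Shafkulovska proved that a function in $L^2(K)$, $K\subseteq\mathbb R^d$ compact, is determined up to a global phase by its spectrogram on $\Lambda\times\Gamma$ under three assumptions: the window $g$ is continuous, the $\Lambda$-translates of each product $g(\cdot-\omega)\overline g$, $\omega\in K-K$, are complete in $C(K)$, and $\Gamma$ is a uniqueness set for the Paley-Wiener space $PW^1_{K-K}$. We give a short proof of this theorem. Completeness serves to exchange the given window for an arbitrary one, and the signals themselves are then inserted as windows. Secondly, we prove their sampling theorem for square-integrable windows that are Gaussians times entire functions of exponential type, with the original hypotheses on $\Lambda$ and $\Gamma$ and without any completeness theorem. For Hermite windows, the same computation allows $\Lambda$ to be any lattice, with the assumption on $\Gamma$ unchanged.

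**Keywords.** phase retrieval, short-time Fourier transform, completeness of translates, uniqueness sets

**AMS subject classifications.** 42C30, 94A12, 94A20

## 1. Introduction

The aim of this note is to simplify the passage, found by Grohs, Liehr and Shafkulovska [7], between two questions:

- When do the translates of a function along a discrete set span a dense subspace of $C(K)$?
- When do samples of the modulus of the short-time Fourier transform (STFT) determine a function supported in $K$?

We describe both questions, state the results, and compare each proof with its predecessors. Statement numbers in [7] refer to the version of November 2022.

### 1.1. Complete systems of translates

Throughout, $K\subseteq\mathbb R^d$ is compact and non-empty. We write $T_xg(t)=g(t-x)$ and $M_\xi g(t)=e^{2\pi i\xi\cdot t}g(t)$. For $g\in C(\mathbb R^d)$ and $\Lambda\subseteq\mathbb R^d$, the system
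$$\mathfrak T(g,\Lambda)=\{T_\lambda g:\lambda\in\Lambda\}$$
is *complete in $C(K)$* if its restrictions to $K$ span a dense subspace for the uniform norm. On intervals, completeness theorems are due to Landau [9] for integrable entire generators, to Zalik [13] and Wellershoff [12] for Gaussians, and to Liehr [10] for Gaussians times polynomials.

### 1.2. Phaseless sampling

Put $\langle u,v\rangle=\int_{\mathbb R^d}u\overline v$ whenever the integrand is integrable, and extend functions in $L^2(K)$ by zero. The STFT of $f\in L^2(K)$ with window $g\in C(\mathbb R^d)$ is
$$V_gf(x,\xi)=\langle f,M_\xi T_xg\rangle,$$
and $|V_gf|^2$ is the spectrogram. We write $f\sim h$ if $f=\tau h$ for a constant $\tau$ with $|\tau|=1$. We say that $f$ is *determined up to a global phase by* $|V_gf(\Lambda\times\Gamma)|$ if $f\sim h$ for every $h\in L^2(K)$ with $|V_gh|=|V_gf|$ on $\Lambda\times\Gamma$.

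Lattice sampling requires some restriction on the signals, since no window and no lattice work for all of $L^2(\mathbb R)$ [4]. See [3, 5] for positive results on other sampling sets. For the Gaussian window and signals supported in an interval, lattice uniqueness was obtained in [6] and extended in [12]. The article [7] treats general windows in all dimensions.

### 1.3. Objectives

We prove the main theorem of [7] (Theorem 1.3 there) and its principal application (Theorem 1.6 there), both with their original hypotheses and constants. No result of [7] is assumed. The completeness theorems of that article are neither used nor reproved.

### 1.4. Main results

#### 1.4.1. The abstract sampling theorem

For a function $u$ on $\mathbb R^d$ and $\omega\in\mathbb R^d$, set
$$u_\omega=(T_\omega u)\,\overline u .$$
For compact $E\subseteq\mathbb R^d$, let $PW^1_E$ be the space of continuous integrable functions whose Fourier transform vanishes outside $E$. A set is a *uniqueness set* for a space of functions if only the zero function of that space vanishes on it. The reciprocal of a lattice $\Gamma$ is $\Gamma^*=\{y: y\cdot\gamma\in\mathbb Z\text{ for all }\gamma\in\Gamma\}$.

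**Theorem 1.1** ([7, Theorem 1.3]). *Let $g\in C(\mathbb R^d)$ and $\Lambda,\Gamma\subseteq\mathbb R^d$. Assume that*

*i) $\mathfrak T(g_\omega,\Lambda)$ is complete in $C(K)$ for each $\omega\in K-K$,*

*ii) $\Gamma$ is a uniqueness set for $PW^1_{K-K}$.*

*Then $|V_gf(\Lambda\times\Gamma)|$ determines each $f\in L^2(K)$ up to a global phase. Condition ii) holds if $\Gamma$ is a lattice and a fundamental domain of $\Gamma^*$ contains $K-K$.*

The proof in [7] starts by extending the data from $\Gamma$ to all frequencies and taking a Fourier transform. It then uses the Riesz representation theorem to turn completeness into injectivity of a family of operators on $L^1(K)$. This recovers all products $f_\omega$, and from them the ambiguity function $V_ff$. Finally, it quotes the theorem that $V_ff$ determines $f$ up to a global phase [1]. The related proofs in [5, 12] also pass through the recovery of the $f_\omega$. In [12] this is done by approximating exponentials, and it is followed by a version of the argument of [1].

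We keep the opening step, which is dictated by ii), and replace the rest. The formula for the Fourier transform of a spectrogram holds for every window, so it can be used twice. Applied to $g$, it shows that certain functionals vanish on a complete system. Read backwards for an arbitrary window $w$, it then gives
$$|\langle f,w\rangle|=|\langle h,w\rangle|$$
for any two signals $f,h$ with the same samples. The choices $w=f$ and $w=h$ finish the proof. Thus the products $f_\omega$ need not be recovered, and neither measures nor the ambiguity function appear.

The formula itself is the classical autocorrelation identity, see [7, Equation (3)]. That the numbers $|\langle f,w\rangle|$ determine $f$ up to a phase is folklore. The simplification lies in joining these two facts directly.

#### 1.4.2. Windows in $\mathcal P_{\alpha,\beta}$

Let $\mathcal E_\sigma$ be the space of entire functions $F$ on $\mathbb C^d$ with $|F(z)|\le C_\varepsilon e^{(\sigma+\varepsilon)\|z\|_1}$ for every $\varepsilon>0$. For $\alpha,\beta\ge0$, the class $\mathcal P_{\alpha,\beta}$ of [7] consists of the functions
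$$\varphi(z)=p(z)e^{-z^TAz-b^Tz},\qquad p\in\mathcal E_\alpha,\quad A\in\mathbb C^{d\times d},\quad b\in\mathbb C^d,\quad \|A+A^T\|_1\le\beta. \tag{1}$$
For matrices, $\|\cdot\|_1$ is the operator norm induced by the $\ell^1$-norm. Put $\Delta(K)=\max_{t,t'\in K}\|t-t'\|_\infty$.

**Theorem 1.2** ([7, Theorem 1.6]). *Let $0\ne\varphi\in\mathcal P_{\alpha,\beta}\cap L^2(\mathbb R^d)$ and $\sigma\ge2\alpha+\beta\Delta(K)$. Let $\Lambda,\Gamma\subseteq\mathbb R^d$ be uniqueness sets for $\mathcal E_\sigma$ and $PW^1_{K-K}$, respectively. Then $|V_\varphi f(\Lambda\times\Gamma)|$ determines each $f\in L^2(K)$ up to a global phase. For $K\subseteq[-\kappa,\kappa]^d$, it suffices that $\sigma\ge2\alpha+2\beta\kappa$.*

In [7], this is obtained by verifying condition i). That route needs:

- a distributional criterion excluding mean-periodicity (Proposition 3.6),
- Hahn-Banach duality with Radon measures (Proposition 3.10),
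- a completeness theorem (Theorem 4.1),
- a lemma placing $\varphi_\omega$ in $\mathcal P_{2\alpha,2\beta}$ (Lemma 4.5).

We bypass this chain. Up to a positive weight, the spectrogram itself belongs to $\mathcal E_\sigma$ as a function of time. Hence $\Lambda$ can be replaced by $\mathbb R^d$, and one more Fourier transform concludes the proof.

The factorization of the Gaussian that we use is the one in the proof of [7, Theorem 4.1]. Extending a spectrogram from its samples before retrieving the phase is also the strategy of [8], and of [7, Theorem 5.4] for band-limited windows.

#### 1.4.3. Gaussian and Hermite windows

If the quadratic form in (1) is real, the same computation yields a condition on a lattice $\Lambda$ that involves neither $\beta$ nor $K$.

**Corollary 1.3.** *Let $0\neq\varphi\in L^2(\mathbb R^d)$ be of the form (1) with $A+A^T$ real. Let $\Lambda=L\mathbb Z^d$, where $L\in\mathrm{GL}(d,\mathbb R)$ and $2\alpha\|L\|_1<\pi$, and let $\Gamma$ be a uniqueness set for $PW^1_{K-K}$. Then $|V_\varphi f(\Lambda\times\Gamma)|$ determines each $f\in L^2(K)$ up to a global phase. If $p$ is a polynomial, as it is for Hermite functions, then every lattice $\Lambda$ is admissible.*

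For constant $p$ this contains [7, Corollary 1.11], which is proved there by a separate Stone-Weierstrass argument. For Hermite windows and $d=1$, it also follows from Theorem 1.1 and [10, Theorem 1.1]. Like [10], we exploit that a real exponential does not grow in imaginary directions.

### 1.5. Outline

Section 2 lists the standard facts we need. Sections 3, 4 and 5 contain the proofs of Theorem 1.1, Theorem 1.2 and Corollary 1.3, respectively.

## 2. Preliminaries

### 2.1. Fourier transform

We use the normalization $\widehat u(\xi)=\int u(t)e^{-2\pi i\xi\cdot t}\,dt$. Section 3 relies on Plancherel's theorem, Fourier inversion and the density of $C_c(\mathbb R^d)$ in $L^2(\mathbb R^d)$. Section 4 also uses the identity theorem: an entire function on $\mathbb C^d$ that vanishes on a non-empty open subset of $\mathbb R^d$ is zero.

### 2.2. Lattices as uniqueness sets

Let $\Gamma$ be a lattice, and let $U\supseteq K-K$ be a fundamental domain of $\Gamma^*$. For $F\in PW^1_{K-K}$, Fourier inversion gives
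$$F(\gamma)=\int_U\widehat F(\omega)e^{2\pi i\gamma\cdot\omega}\,d\omega,\qquad\gamma\in\Gamma .$$
These exponentials form an orthogonal basis of $L^2(U)\cong L^2(\mathbb R^d/\Gamma^*)$. So $F|_\Gamma=0$ forces $\widehat F=0$. This well-known argument proves the last sentence of Theorem 1.1.

## 3. The abstract sampling theorem

### 3.1. Change of window

Fix $f,h\in L^2(K)$. For $\omega\in\mathbb R^d$ and $w\in C(\mathbb R^d)$, define
$$D_\omega=f_\omega-h_\omega,\qquad S_w(\xi)=|\langle f,M_\xi w\rangle|^2-|\langle h,M_\xi w\rangle|^2 .$$
The function $D_\omega$ is integrable and vanishes outside $K\cap(K+\omega)$. In particular, $D_\omega=0$ for $\omega\notin K-K$.

**Lemma 3.1.** *For every $w\in C(\mathbb R^d)$, we have $S_w\in PW^1_{K-K}$ and $\widehat{S_w}(\omega)=\langle D_\omega,w_\omega\rangle$ for all $\omega\in\mathbb R^d$.*

*Proof.* The function $u=f\overline w$ lies in $L^1\cap L^2$, and $\widehat u(\xi)=\langle f,M_\xi w\rangle$. Thus $|\widehat u|^2$ is continuous and integrable, and Plancherel's theorem gives
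$$\int_{\mathbb R^d}e^{-2\pi i\omega\cdot\xi}\,|\widehat u(\xi)|^2\,d\xi=\langle T_\omega u,u\rangle=\langle f_\omega,w_\omega\rangle .$$
Subtract the same identity for $h$, and recall that $D_\omega=0$ for $\omega\notin K-K$. $\square$

**Lemma 3.2.** *If $\langle D_\omega,q\rangle=0$ for all $\omega\in K-K$ and all $q\in C(K)$, then $f\sim h$.*

*Proof.* Let $w\in C_c(\mathbb R^d)$. Taking $q=w_\omega|_K$, we see from Lemma 3.1 that $\widehat{S_w}=0$. Hence $S_w(0)=0$, that is,
$$|\langle f,w\rangle|=|\langle h,w\rangle| .$$
By density, this holds for all $w\in L^2(\mathbb R^d)$. The choices $w=f$ and $w=h$ give $\|f\|_2^2=|\langle f,h\rangle|=\|h\|_2^2$. Pick $\tau$ with $|\tau|=1$ and $\langle f,\tau h\rangle=|\langle f,h\rangle|$. Then
$$\|f-\tau h\|_2^2=\|f\|_2^2-2|\langle f,h\rangle|+\|h\|_2^2=0.\qquad\square$$

### 3.2. Proof of Theorem 1.1

Suppose that $|V_gf|=|V_gh|$ on $\Lambda\times\Gamma$. For $\lambda\in\Lambda$, the function
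$$S_{T_\lambda g}=|V_gf(\lambda,\cdot)|^2-|V_gh(\lambda,\cdot)|^2$$
vanishes on $\Gamma$. By Lemma 3.1 and ii), it vanishes identically, and so does its Fourier transform. Since $(T_\lambda g)_\omega=T_\lambda g_\omega$, this says that
$$\langle D_\omega,T_\lambda g_\omega\rangle=0,\qquad\lambda\in\Lambda,\ \omega\in\mathbb R^d. \tag{2}$$
The map $q\mapsto\langle D_\omega,q\rangle$ is antilinear and continuous on $C(K)$. By i) and (2), it is zero for every $\omega\in K-K$. Lemma 3.2 gives $f\sim h$. $\square$

**Remark 3.3** (Countably many conditions suffice). Lemma 3.2 uses its hypothesis only to show that the continuous function $\widehat{S_w}$ vanishes on $K-K$. Therefore Theorem 1.1 remains true if i) is assumed only for $\omega$ in a dense subset of $K-K$.

## 4. Windows in $\mathcal P_{\alpha,\beta}$

### 4.1. Semi-discrete sampling

We first treat $\Lambda=\mathbb R^d$. For lattices $\Gamma$, the next statement is [7, Theorem 1.13]. The fact about convolutions behind it is classical, compare [11, Proposition 6.3].

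**Proposition 4.1.** *Let $g\in C(\mathbb R^d)\cap L^2(\mathbb R^d)$ satisfy $g_\omega\not\equiv0$ for all $\omega\in K-K$, and let $\Gamma$ be a uniqueness set for $PW^1_{K-K}$. If $f,h\in L^2(K)$ and $|V_gf|=|V_gh|$ on $\mathbb R^d\times\Gamma$, then $f\sim h$.*

*Proof.* Fix $\omega\in K-K$. Equation (2) was derived without i), so $\langle D_\omega,T_xg_\omega\rangle=0$ for all $x\in\mathbb R^d$. Both $D_\omega$ and $g_\omega$ are integrable, and the Fourier transform in $x$ gives
$$\widehat{D_\omega}\cdot\overline{\widehat{g_\omega}}=0 .$$
The second factor is continuous and not identically zero, so the first vanishes on a non-empty open set. The first factor is entire because $D_\omega$ has compact support. Hence $D_\omega=0$, and Lemma 3.2 applies. $\square$

### 4.2. Proof of Theorem 1.2

Suppose that $f,h\in L^2(K)$ and $|V_\varphi f|=|V_\varphi h|$ on $\Lambda\times\Gamma$.

**Step 1: Removing a weight.** Write $\varphi=pe^{-Q}$ with $Q(z)=z^TAz+b^Tz$, and put $B=A+A^T$ and $\Delta=\Delta(K)$. Let $c$ be the center of the smallest axis-parallel box containing $K$, so that $\|t-c\|_\infty\le\Delta/2$ for $t\in K$. Expanding the quadratic form gives
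$$Q(t-z)=Q(t)-(t-c)^TBz+R(z),\qquad R(z):=Q(-z)-c^TBz .$$
Fix $\gamma\in\Gamma$. For real $x$ we obtain $\overline{V_\varphi f(x,\gamma)}=e^{-R(x)}G_f(x)$, where
$$G_f(z)=\int_K\overline{f(t)}\,e^{2\pi i\gamma\cdot t-Q(t)}\,p(t-z)\,e^{(t-c)^TBz}\,dt .$$
As $K$ is compact and $f$ is integrable, $G_f$ is entire, and for each $\varepsilon>0$
$$|G_f(z)|\le C_\varepsilon\exp\Big((\alpha+\varepsilon)\|z\|_1+\tfrac\Delta2\,\|\operatorname{Re}(Bz)\|_1\Big). \tag{3}$$
The same holds for $h$. The entire function
$$F(z)=G_f(z)\overline{G_f(\overline z)}-G_h(z)\overline{G_h(\overline z)}$$
therefore satisfies
$$F(x)=e^{2\operatorname{Re}R(x)}\big(|V_\varphi f(x,\gamma)|^2-|V_\varphi h(x,\gamma)|^2\big),\qquad x\in\mathbb R^d. \tag{4}$$

**Step 2: Extension in time.** Since $\|\operatorname{Re}(Bz)\|_1\le\beta\|z\|_1$, estimate (3) shows that $F\in\mathcal E_{2\alpha+\beta\Delta}\subseteq\mathcal E_\sigma$. By (4), $F$ vanishes on $\Lambda$. Hence $F=0$.

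**Step 3: Conclusion.** As $\gamma\in\Gamma$ was arbitrary, (4) gives $|V_\varphi f|=|V_\varphi h|$ on $\mathbb R^d\times\Gamma$. By the identity theorem, the open set $\{t\in\mathbb R^d:\varphi(t)\ne0\}$ is dense. It thus meets each of its translates, so $\varphi_\omega\not\equiv0$ for every $\omega$. Proposition 4.1 yields $f\sim h$.

The last sentence of the theorem holds because $K\subseteq[-\kappa,\kappa]^d$ implies $\Delta\le2\kappa$. $\square$

## 5. Gaussian and Hermite windows

This section is not needed for Theorems 1.1 and 1.2. It uses Carlson's theorem in the following form.

**Theorem 5.1** (Carlson, see [2, Section 9.2]). *Let $H$ be an entire function of exponential type on $\mathbb C$ such that $|H(iy)|\le Ce^{a|y|}$ for some $a<\pi$ and all $y\in\mathbb R$. If $H$ vanishes at all non-negative integers, then $H=0$.*

*Proof of Corollary 1.3.* Only Step 2 of Section 4.2 has to be changed. Since $B$ is real, we have $\operatorname{Re}(Bz)=\operatorname{Re}(B\overline z)=B\operatorname{Re}z$. Choose $\varepsilon>0$ with $a:=2(\alpha+\varepsilon)\|L\|_1<\pi$. By (3) and (4), the function $H(z)=F(Lz)$ vanishes on $\mathbb Z^d$ and satisfies
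$$|H(z)|\le C\exp\big(a\|z\|_1+\beta\Delta\|L\|_1\|\operatorname{Re}z\|_1\big).$$
Thus $H$ obeys the growth conditions of Theorem 5.1 in each variable when the others are fixed. Applying that theorem one variable at a time shows that $H$ vanishes on $\mathbb C^j\times\mathbb Z^{d-j}$ for $j=1,\dots,d$. Hence $F=0$, and Step 3 gives $f\sim h$.

If $p$ is a polynomial, we may take $\alpha=0$, and then every invertible $L$ is admissible. $\square$
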